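# Finch: Matching the Best Ranked Caching Expert without Shadow Caches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A CDN server would like to perform as well as the best of $K$ caching policies ("experts") on its current traffic, without simulating each one. We show that this is possible for *ranked* experts, whose caches hold only top-scoring objects. These include LRU behind any frequency and size thresholds.

Our algorithm, Finch, handles any trace fixed in advance and arbitrary object sizes, and uses the same capacity $C$ as the experts. If at most $N$ objects fit in the cache, its expected hit rate is within $\varepsilon$ of the best expert's in every epoch of $\Theta(N\varepsilon^{-2}\log K)$ requests. This rate is optimal up to a constant, even with unlimited memory. Given the request features and one record per cached object, Finch needs only $\mathrm{poly}(\log K,\log C,1/\varepsilon)$ further records. The guarantee extends to byte hit rates and other weighted hit rates.

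Predicting and selecting experts cannot achieve this. For a family of $K$ frequency-and-size experts, any summary that predicts their hit rates has $\Omega(K)$ bits. A controller with $S$ bits that deploys one of them per round needs $\Omega(K/S)$ rounds to approach the best. Our results are asymptotic, and the memory polynomial has high degree.

## KEYWORDS

Content Delivery Networks, Cache Admission, Online Learning, Streaming Algorithms

## 1 INTRODUCTION

The best admission rule for a CDN cache depends on the traffic mix, and the mix changes. Each knob added to the rule multiplies the number $K$ of candidate experts. Running a shadow cache for every candidate takes memory linear in $K$. Trying the candidates in turn on the real cache takes time linear in $K$.

Darwin, by Chen et al. [1], aims to avoid both costs. It deploys one expert at a time and uses learned predictors to estimate how the others would have done. Its analysis assumes that these estimates are independent, unbiased Gaussians with stationary means, and contains no model of the cache. The question behind the system therefore remains: *on arbitrary traffic, can one cache match the best of a huge family of experts, with time and memory that barely depend on the size of the family?*

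We answer this question for ranked experts (Section 2.2) and traces fixed in advance.

1. **Prediction and selection fail in the worst case (Theorem 1).** A single large object can flush one expert's cache and leave all the others intact. A small summary cannot record which experts were flushed.
2. **The best expert can still be matched (Theorem 2).** Finch has learning time logarithmic in $K$ and auxiliary memory polylogarithmic in both $K$ and the cache size. It needs no offline training and no extra cache capacity.
3. **Its learning rate is optimal (Theorem 3).** The factor $\log K$ is necessary even with a single size knob.

To our knowledge, no earlier method has a guarantee on arbitrary traces with both memory and learning time polylogarithmic in $K$.

The main idea is to *repair* the experts before evaluating them. We divide past requests into groups of similar size and age. If an expert retains a sizeable fraction of a group, a small sample shows how much space this takes. If it retains a tiny fraction, the sample shows nothing, but those objects can be dropped at the cost of few hits. A repaired expert is thus nearly as good as the original, and one shared sample predicts all repaired experts at once.

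## 2 BACKGROUND

### 2.1 Caches and Objectives

Request $t$ names an object with integer size $s_t\in[1,C]$ and integer weight $w_t\ge1$. Both depend only on the object. The *record* $x_t$ contains $t$, the object's name, size and weight, and any features of the trace so far, such as the object's request count. The trace is arbitrary but does not depend on the algorithm's coins.

The cache holds at most $C$ bytes. An object may enter only when it is requested, and may be evicted at any time.

**Objectives.** The reward $\mathrm{Rew}$ is the total weight of the hits. Let $\Lambda$ be a known integer bound on the total weight of any set of objects that fits in the cache. In particular, $w_t\le\Lambda$.

- For the object hit rate, $w_t=1$ and $\Lambda=N\le C$.
- For the byte hit rate, $w_t=s_t$ and $\Lambda=C$.
- Weights $w_t=a+bs_t$ cover the combined objective in [1], which uses missed bytes as a proxy for disk writes.

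**Leases.** As in interval formulations of offline caching [17], we let each request $t$ open a *lease*, also called $t$. Let $\mathrm{nx}(t)$ be the next request for the same object, or $\infty$ if there is none. Lease $t$ is *open* at time $u$ if $t\le u<\mathrm{nx}(t)$. We identify a cached object with its open lease. Request $\mathrm{nx}(t)$ is then a hit exactly when lease $t$ is cached after each of the requests $t,\dots,\mathrm{nx}(t)-1$. In that case the lease *pays* $w_t$. We write $V(D)$ for the total size of a set $D$ of leases, and $w(D)$ for its total weight.

**Memory.** Each cached object is stored with its latest record. All other state is *auxiliary memory*, measured in records, with a number counting as one record. We do not charge for producing the features, which even a single expert needs.

### 2.2 Ranked Experts

**Definition.** An expert $\theta$ is *ranked* if it comes with a score function $\varphi_\theta(x,u)\in\mathbb R\cup\{-\infty\}$ such that, after every request $u$, there is a threshold $p_u\in[-\infty,\infty)$ for which
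$$\{t \text{ open at } u:\ \varphi_\theta(x_t,u)>p_u\}$$
has total size at most $C$ and contains the expert's cache.

Finch is given only the score functions. Two families are of particular interest.

**LRU behind a monotone admission rule.** A rule is monotone if, once it accepts a request, it accepts all later requests for that object. Darwin's expert $(f,s)$ accepts when the object's cumulative request count exceeds $f$ and its size is at most $s$, so it is monotone. Further knobs on cumulative statistics or fixed attributes can be added in the same way. Such a cache is plain LRU run on the accepted requests, and it always holds a most recent portion of their objects. It is ranked by the score $t$ for accepted requests and $-\infty$ for the others.

**Keys with a watermark.** Each request sets its object's key, which may be a count, an expiry time or the output of a neural network. The cache holds the objects whose keys exceed a nondecreasing watermark, which is raised whenever they do not fit. This includes LRU behind an arbitrary feature-based admission rule, provided that a rejection also drops any cached copy.

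We make no claim about policies whose priorities depend on their own past misses, such as FIFO or GreedyDual.

## 3 MOTIVATION

### 3.1 Requirements, and Issues with Prior Schemes

Chen et al. ask for four properties: performance close to the best policy in hindsight, support for many knobs, a choice of objectives, and low overhead. Many knobs make $K$ exponentially large, so the dependence on $K$ decides whether these goals are compatible. Table 1 compares the known approaches.

| Approach | Memory in $K$ | Learning time in $K$ | Guarantee on arbitrary traces |
|---|---|---|---|
| Simulating all experts [3] | linear | logarithmic | yes |
| Miniature simulations [5] | linear | not analyzed | no |
| Bandit access to experts [8, 9] | linear | polynomial | yes |
| Darwin [1] | up to $K^2$ predictors | analyzed in a Gaussian model | no |
| **Finch** | **polylogarithmic** | **logarithmic** | **yes, for ranked experts** |

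*Table 1: Ways to compete with $K$ caching experts.*

### 3.2 Drawbacks of Predicting and Selecting

A *selector* runs an LRU cache and deploys one expert's admission rule in each round. It sees every request and has unlimited scratch space during a round. Between rounds it keeps the cache and $S$ further bits.

**Theorem 1.** *Let $K\ge6$ and $C=N=K(K+3)/2$, with unit weights. There are $K$ experts of the form $(f,s)$ and a family of traces, each consisting of a fixed warm-up followed by rounds of $2N$ requests, with the following properties. Hit rates exclude the warm-up.*

*(a) Suppose that an $S$-bit summary of the trace allows any given expert's hit rate to be estimated with error below $1/4$, with probability at least $2/3$. Then $S\ge0.08K$.*

*(b) For every selector and every integer $1\le r\le K/S$, there is a distribution with i.i.d. rounds on which its expected hit rate over the first $r$ rounds is at least $1/24$ below that of the best expert.*

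The proof is in Appendix A.1. Part (a) applies to any short feature vector, even when combined with the measured hit rate of a deployed expert. Part (b) shows that a selector must spend polynomially in $K$ on either time or memory. Finch avoids both bounds by deploying policies from outside the given family.

## 4 FINCH DESIGN

Fix $K\ge2$ and $0<\varepsilon\le1/12$, and set
$$n=\lceil\varepsilon^{-2}\ln K\rceil,\qquad W=n\Lambda,\qquad \lambda=\lceil\log_2(2KCW/\varepsilon)\rceil,$$
$$\eta=\frac{\varepsilon}{\lambda},\qquad \kappa=\frac{\varepsilon^2}{40\lambda^4}.$$
Let $m$ be the least power of two that is at least $768\lambda^2/\varepsilon^3$.

An *epoch* is a run of consecutive requests of total weight at most $W$. Finch starts afresh in each epoch. We number the epoch's requests $1,\dots,T$, so $T\le W$. Round $r$ ends with the request that brings the epoch's weight to at least $r\Lambda$. There are at most $n$ rounds, each of weight below $2\Lambda$.

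### 4.1 A Shared Sketch

The *class* of request $t$ is $(\lfloor\log_2s_t\rfloor,\lfloor\log_2w_t\rfloor)$. Within each class we group the requests into *blocks* in the manner of a binary counter [16]. A new request forms a singleton, and two blocks of equal cardinality are merged for as long as possible. The blocks remaining after request $u$ are *current* at $u$. The following facts are immediate.

- At most $\lambda^3$ blocks are current at any time.
- Each request belongs to at most $\lambda$ blocks over the epoch.
- A block is current during an interval, its *tenure*, which begins with its last request.

We write $\sigma_B$ for the power of two such that the sizes in block $B$ lie in $[\sigma_B,2\sigma_B)$.

For a current block with $|B|\le m$, the sketch stores all its records. For a larger block, it stores $m$ independent uniform draws. Each stored record has a bit saying whether its lease is open. The sketch also stores each block's class, cardinality, and first and last times. We call its contents after request $u$ the *snapshot* $Z_u$.

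### 4.2 Repairing an Expert

**Budgets.** For an expert $\theta$, a time $u$, a current block $B$ and a threshold $p$, let
$$D_B(p)=\{t\in B\text{ open at }u:\ \varphi_\theta(x_t,u)>p\}.$$
If $|B|>m$ and the stored draws are $t_1,\dots,t_m$, we estimate the size of this set by
$$\widehat V_B(p)=\frac{|B|}{m}\sum_{i=1}^m s_{t_i}\mathbf 1\{t_i\in D_B(p)\}.$$
The *budget* of the block is
$$
b_B(p)=\begin{cases}
V(D_B(p)) & \text{if } |B|\le m,\\
(1-\varepsilon/8)\,\widehat V_B(p) & \text{if } |B|>m \text{ and } \widehat V_B(p)\ge2\eta\sigma_B|B|,\\
0&\text{otherwise.}
\end{cases}\tag{1}
$$
Let $\hat p\in[-\infty,\infty)$ be the least threshold with $\sum_Bb_B(\hat p)\le C$. It exists because the budgets are nonincreasing, right-continuous step functions that vanish for large $p$.

Expert $\theta$ *approves* an open lease $t\in B$ at time $u$ if
$$\varphi_\theta(x_t,u)>\hat p\quad\text{and}\quad b_B(\hat p)>0. \tag{2}$$
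For every $\theta$, approval can be decided from $x_t$ and $Z_u$ alone.

**Audits.** We cannot store a snapshot for every moment of a lease, so we enforce (2) only at a few random times. Suppose the tenure of $B$ begins at $u_0$. At each time $u$ in the tenure, $B$ is *audited* independently with probability
$$q_B(u)=\min\Big\{1,\ \frac{w_u}{\kappa\,(w_{u_0}+\dots+w_u)}\Big\}. \tag{3}$$
At the end of a round we instead set $q_B(u)=1$. Since $q_B(u_0)=1$, every lease is audited when it opens.

For a lease with $\mathrm{nx}(t)\le T$, let $Y_t(\theta)=1$ if $\theta$ approves $t$ whenever $t$ is open and its current block is audited. Otherwise let $Y_t(\theta)=0$. This is the hit indicator of the repaired expert. It does not depend on which expert is deployed.

### 4.3 Online Learning

A few leases are chosen as *probes*. For each probe we keep its record and a copy of the snapshot at each of its audits. Once the probe closes, we can compute $Y_t(\theta)$ for any $\theta$.

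Let $L_r(\theta)$ be the number of probes that close in round $r$ and have $Y_t(\theta)=0$. Define
$$\pi_r(\theta)\ \propto\ \exp\Big(-\varepsilon\sum_{i<r}L_i(\theta)\Big).$$

**Algorithm 1: Finch (one epoch)**

Start with an empty cache, an empty sketch and a uniformly random expert $\theta$. For each request $u$:

1. Serve the request. Close the object's previous lease, if any, and remove that lease from the cache. Update the sketch.
2. Toss the audit coins. In each audited block, evict the cached leases that $\theta$ does not approve.
3. *Discard* lease $u$ with probability $\varepsilon$. Cache it if it is not discarded, is approved by $\theta$, and fits in the free space. After a hit, this just means keeping the copy.
4. Make lease $u$ a probe with probability $w_u/\Lambda$. Store $Z_u$ for every open probe whose block was audited.
5. If $u$ ends round $r$, then with probability $1-e^{-\varepsilon L_r(\theta)}$ redraw $\theta$ from $\pi_{r+1}$.

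Step 5 is the shrinking dartboard rule [14], applied to sampled losses as in label-efficient prediction [15]. The discards in Step 3 free enough space to absorb the sampling error, which is why no extra capacity is needed.

**Theoretical Results.** Our main result is the following.

**Theorem 2.** *For any $K$ ranked experts, any trace fixed in advance and any epoch, Finch never caches more than $C$ bytes, and the rewards in the epoch satisfy*
$$\mathbb E[\mathrm{Rew}(\mathrm{Finch})]\ \ge\ \max_\theta\mathrm{Rew}(\theta)-12\varepsilon W.$$
*The experts may enter the epoch with warm caches. Finch's expected peak auxiliary memory in the epoch is $O(\lambda^{12}\varepsilon^{-7})$ records.*

On a long trace, Finch starts a new epoch whenever the next request would take the weight above $W$. Each complete epoch has weight above $W-\Lambda\ge\frac{12}{13}W$. So on every interval $I$ of the trace, the expected regret is at most $13\varepsilon\,w(I)+2W$. This holds even against a benchmark that uses the best expert of each epoch separately. The memory bound does not depend on the length of the trace.

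The next result shows that the small memory costs only a constant factor in regret.

**Theorem 3.** *Let $N\ge1$, let $K\ge2$ be a power of two, and let $T\ge3N\log_2K$. There is an instance with unit weights, $\Lambda=N$ and $K$ size-threshold LRU experts in which every online policy, with any amount of memory, has expected regret at least $\sqrt{NT\log_2K/48}$ on some trace of length $T$. For $T=W$ this is at least $\varepsilon W/7$.*

The proofs are in Appendices A.2 and A.3.

**Remark.** Finch can be given a hard memory limit by abandoning an epoch when it exceeds $1/\varepsilon$ times the bound on its expected memory. By Markov's inequality this costs at most another $\varepsilon W$. On the traces of Theorem 1, Finch therefore comes within any constant of the best hit rate in $O(\log K)$ rounds with $\mathrm{polylog}\,K$ bits. A selector with that memory needs $K/\mathrm{polylog}\,K$ rounds.

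## 5 IMPLEMENTATION AND OVERHEAD

**Merging.** Two fully stored blocks are concatenated, and $m$ uniform draws are taken if the result has more than $m$ records. For two sampled blocks, a fair coin picks the $i$-th draw from one half or the other, for each $i$. By induction, the draws of each block are independent and uniform.

**Work per request.** Finding $\hat p$ takes one score evaluation per stored record, or $O(\lambda^5\varepsilon^{-3})$ in all. Each lease is audited $O(\lambda^6\varepsilon^{-2})$ times in expectation (Appendix A.2.5).

**Drawing an expert.** The distribution $\pi_r$ is never stored. We pass over the experts, recompute each one's loss from the probes, and use weighted reservoir sampling. This happens at most once per round and takes expected time $K\cdot\mathrm{poly}(\lambda/\varepsilon)$, counting a score evaluation as one step.

For LRU experts on a product grid of $d$ admission thresholds, the factor $K$ can be avoided. If $M$ records are stored, they cut the grid into at most $(M+1)^d$ boxes on which the loss is constant, and it suffices to pass over the boxes.

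**Limitations.** We have not optimized the polynomials and report no experiments. The bounds as stated are too large for direct deployment. The guarantee is additive and in expectation. It does not cover metrics that can be measured only on the hardware.

## 6 RELATED WORK

**Combining Caching Policies.** Blum and Burch [3] combine arbitrary online algorithms with a guarantee that is multiplicative in cost, but they simulate all of them. ACME [4] and the hill-climbing baseline of [2] also rely on shadow caches. Emek, Kutten and Shi [8] and Coşa and Eliáš [9] consult one predictor at a time and pay polynomially in $K$.

The closest benchmark is that of Bhattacharjee and Mahajan [7]. Their value-based experts remember the $M$ highest-valued facts, a unit-size analogue of ranked experts. With capacity $4M$, their learner makes $O((\mathrm{OPT}+M)\log K)$ mistakes. That bound is stronger than ours when the best expert almost never misses. Finch removes the capacity blow-up and the factor $\log K$ on $\mathrm{OPT}$, allows arbitrary sizes, and has polylogarithmic auxiliary memory.

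**Cache Modeling.** Describing policies by priorities goes back to Mattson et al. [18]. Drudi et al. [6] approximate the hit rate curve of LRU in sublinear space. Waldspurger et al. [5] tune caches empirically with one sampled simulation per configuration. These works estimate the policies as given. Theorem 1(a) shows that doing so for many experts can require memory linear in their number.

**Learning with Little Memory.** With $K$ general experts and $S$ bits, the optimal regret over $T$ steps is about $\sqrt{KT/S}$ [10, 11]. Finch avoids this because each repaired expert's loss can be recomputed from a few stored records. Our lower bounds embed two known arguments into caching: Shamir's hide-and-seek bound [12] for Theorem 1(b), and the halving construction of Ben-David, Pál and Shalev-Shwartz [13] for Theorem 3.

## 7 CONCLUSION

For ranked experts and weighted hit rates, one cache can match the best expert on any fixed trace at the optimal rate, with polylogarithmic auxiliary memory. Predicting or selecting the experts themselves can be exponentially more expensive. It remains open to bring the memory polynomial down to a practical size, and to handle policies such as FIFO and GreedyDual.

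## REFERENCES

[1] J. Chen, N. Sharma, T. Khan, S. Liu, B. Chang, A. Akella, S. Shakkottai, R. K. Sitaraman. Darwin: Flexible learning-based CDN caching. SIGCOMM 2023.

[2] D. S. Berger, R. K. Sitaraman, M. Harchol-Balter. AdaptSize: Orchestrating the hot object memory cache in a content delivery network. NSDI 2017.

[3] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[4] I. Ari, A. Amer, R. B. Gramacy, E. L. Miller, S. A. Brandt, D. D. E. Long. ACME: Adaptive caching using multiple experts. WDAS 2002.

[5] C. Waldspurger, T. Saemundsson, I. Ahmad, N. Park. Cache modeling and optimization using miniature simulations. USENIX ATC 2017.

[6] Z. Drudi, N. J. A. Harvey, S. Ingram, A. Warfield, J. Wires. Approximating hit rate curves using streaming algorithms. APPROX/RANDOM 2015.

[7] R. Bhattacharjee, G. Mahajan. Learning what to remember. arXiv:2201.03806, 2022.

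[8] Y. Emek, S. Kutten, Y. Shi. Online paging with a vanishing regret. ITCS 2021.

[9] M. G. Coşa, M. Eliáš. Learning-augmented algorithms for MTS with bandit access to multiple predictors. arXiv:2506.05479, 2025.

[10] V. Srinivas, D. P. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC 2022.

[11] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.

[12] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS 2014.

[13] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[14] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.

[15] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

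[16] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[17] D. S. Berger, N. Beckmann, M. Harchol-Balter. Practical bounds on optimal caching with variable object sizes. SIGMETRICS 2018.

[18] R. L. Mattson, J. Gecsei, D. R. Slutz, I. L. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal*, 1970.

## A APPENDIX

### A.1 Proof of Theorem 1

**Construction.** Expert $j\in\{1,\dots,K\}$ has frequency threshold $j$ and size threshold $N-K+j$. Let $P$ be a list of $N$ objects of size one. The warm-up is $K+1$ passes over $P$. After it, every expert accepts and holds all of $P$.

A round is determined by a vector $\xi\in\{0,1\}^K$ and has two halves.

1. For each $i$ with $\xi_i=1$, a fresh object of size $N-K+i$ is requested $i+1$ times in a row. This takes at most $\sum_i(i+1)=N$ requests. We pad to $N$ requests with fresh objects requested once, which no expert accepts.
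2. The list $P$ is requested once, in order.

Expert $j$ accepts the $i$-th large object only if $i+1>j$ and $i\le j$. So it accepts only the $j$-th one, at its last request, and has no hits in the first half.

If $\xi_j=0$, the expert hits on all of $P$. If $\xi_j=1$, then between consecutive requests for an object of $P$ it accepts the rest of $P$ and the large object. Together with the object itself these exceed $C$ bytes, so it misses on all of $P$. Its hit rate in the round is therefore $(1-\xi_j)/2$.

In every case the round ends with the cache holding exactly $P$, in the same order. The cache thus carries no information between rounds.

**Part (a).** Use one round with $\xi$ uniform, and let $M$ be the summary. An estimate with error below $1/4$ determines $\xi_j$. By the independence of the bits and Fano's inequality,
$$S\ \ge\ I(\xi;M)\ \ge\ \sum_jI(\xi_j;M)\ \ge\ K\,(1-H_2(1/3))\ \ge\ 0.08K.$$
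Here information is in bits and $H_2$ is the binary entropy.

**Part (b).** Under $\mathbb P_0$, all bits in all rounds are independent and fair. Under $\mathbb P_j$, bit $j$ instead has mean $1/4$ in every round. Under $\mathbb P_j$, expert $j$ has expected hit rate $3/8$ and every other expert has $1/4$.

Let $M_i$ be the selector's state after round $i$. The states form a Markov chain under each measure. Fix $i$, let $\xi$ be the vector of round $i$, and put
$$y_j=\tfrac12-\mathbb P_0(\xi_j=1\mid M_{i-1},M_i).$$
The likelihood ratio of $\xi$ under $\mathbb P_j$ against $\mathbb P_0$ is $3/2-\xi_j$. So the likelihood ratio of the transition from $M_{i-1}$ to $M_i$ is $1+y_j$.

We have $\mathbb E_0y_j=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. The transition therefore contributes at most
$$\mathbb E_0\,y_j^2\ \le\ \tfrac12 I_0(\xi_j;M_i\mid M_{i-1})$$
to the KL divergence, where the last step is Pinsker's inequality and information is now in nats. The bits of $\xi$ are independent given $M_{i-1}$, so these mutual informations sum over $j$ to at most $S\ln2$. By the chain rule, the laws of the first $r$ states satisfy
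$$\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le \tfrac12 rS\ln2.$$

By Pinsker's and Jensen's inequalities, in each of the first $r\le K/S$ rounds,
$$\frac1K\sum_j\mathbb P_j(\text{expert }j\text{ is deployed})\ \le\ \frac1K+\sqrt{\frac{rS\ln2}{4K}}\ <\ \frac23 .$$
Hence, for some $j$, under $\mathbb P_j$ the selector deploys another expert in at least a third of these rounds in expectation. Each choice precedes its round, so the expected loss in hit rate is at least $\frac13\cdot\frac18=\frac1{24}$. ∎

### A.2 Proof of Theorem 2

The algorithm uses five independent families of coins: sketch, discard, audit, probe and selection coins. Let $V'(D)$ be the total size of the leases in $D$ that are not discarded, and let $h=32\lambda/\varepsilon$.

#### A.2.1 Concentration of the Budgets

**Lemma 4.** *There is an event $\mathcal E$, determined by the sketch and discard coins, with $\mathbb P(\mathcal E)\ge1-\varepsilon^2$, on which the following hold for all $\theta$, $u$, current blocks $B$ and thresholds $p$. Write $D=D_B(p)$ and $b=b_B(p)$.*

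*(a) $b\le V(D)$.*

*(b) If $b=0$, then $|D|\le3\eta|B|$.*

*(c) If $b>0$, then $V'(D)\le b$. Moreover, $V'(D)\le(1-\varepsilon/4)b$ or $|D|<h$.*

*Proof.* Abbreviate $V=V(D)$, $V'=V'(D)$, $\widehat V=\widehat V_B(p)$ and $\sigma=\sigma_B$. Let $\mathcal E$ be the event that, in all cases,
$$|\widehat V-V|\le\tfrac\varepsilon8\max\{V,\eta\sigma|B|\}\qquad\text{if }|B|>m, \tag{4}$$
$$V'\le(1-\tfrac\varepsilon2)V\qquad\text{if }V\ge h\sigma. \tag{5}$$

We use two standard Chernoff bounds for a sum $X$ of independent $[0,1]$ variables with mean $\mu$. For $\delta\in(0,1]$ and $\mu'\ge\mu$,
$$\mathbb P(|X-\mu|>\delta\mu')\le2e^{-\delta^2\mu'/3},\qquad \mathbb P(X<\mu/2)\le e^{-\mu/8}.$$

For (4), take $X=m\widehat V/(2\sigma|B|)$, $\mu'=\max\{\mu,m\eta/2\}$ and $\delta=\varepsilon/8$. The failure probability is at most $2e^{-\varepsilon^2m\eta/384}\le2e^{-2\lambda}$.

For (5), take $X=(V-V')/(2\sigma)$, whose mean is $\varepsilon V/(2\sigma)\ge\varepsilon h/2$. The failure probability is at most $e^{-\varepsilon h/16}=e^{-2\lambda}$.

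The sets $D$ are determined by the trace. For fixed $\theta$, $u$ and $B$ they are nested, so at most $|B|$ distinct ones are nonempty. There are thus at most $KW^2$ nontrivial cases, and $\mathcal E$ fails with probability at most $3KW^2e^{-2\lambda}\le\varepsilon^2$.

Now assume $\mathcal E$.

*Case 1: $|B|\le m$.* Here $b=V$, which gives (a), (b) and $V'\le b$. If $|D|\ge h$, then $V\ge h\sigma$, and (5) gives the rest of (c).

*Case 2: $|B|>m$ and $b>0$.* Here $\widehat V\ge2\eta\sigma|B|$, so (4) forces $V\ge\eta\sigma|B|$. Then (4) gives
$$(1-\varepsilon/4)V\le(1-\varepsilon/8)^2V\le b\le V.$$
Since $\eta m\ge h$, (5) applies, and $V'\le(1-\varepsilon/4)^2V\le(1-\varepsilon/4)b$.

*Case 3: $|B|>m$ and $b=0$.* If $V>3\eta\sigma|B|$, then (4) would give $\widehat V\ge2\eta\sigma|B|$ and hence $b>0$. So $|D|\le V/\sigma\le3\eta|B|$. ∎

A block with zero budget has no approved leases. Part (c) therefore gives the following fact.

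> **(F)** On $\mathcal E$, for every expert and time, the approved, undiscarded open leases of a current block $B$ occupy at most $b_B(\hat p)$ bytes. Over all blocks they occupy at most $C$ bytes, so their weight is at most $\Lambda$.

#### A.2.2 Repair Loses Few Hits

**Lemma 5.** *On $\mathcal E$, for every expert $\theta$ and all outcomes of the audit coins,*
$$\sum_{t\ge1:\ \mathrm{nx}(t)\le T}w_tY_t(\theta)\ \ge\ \mathrm{Rew}(\theta)-\Lambda-6\varepsilon W.$$

*Proof.* Leases that open before the epoch and pay during it are all in the expert's cache when the epoch starts. They contribute at most $\Lambda$. Let $Q$ be the set of leases that open in the epoch and pay the expert within it.

Fix a time $u$, and let $p_u$ be the expert's threshold. By Lemma 4(a),
$$\sum_Bb_B(p_u)\le\sum_BV(D_B(p_u))\le C,$$
so $\hat p\le p_u$. A lease of $Q$ that is open at $u$ is in the expert's cache, and its score exceeds $p_u$. It therefore lies in $D_B(\hat p)$, where $B$ is its current block. It can fail to be approved only if $b_B(\hat p)=0$.

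Fix a block $B$ for which $b_B(\hat p)=0$ at some time in its tenure, and let $u$ be the first such time. Consider a lease of $Q\cap B$ that is open and unapproved at a time $v$ in the tenure. Then $v\ge u$. All leases of $B$ have opened by time $u$, so this lease is also open at $u$. It thus belongs to the set $D_B(\hat p)$ of time $u$.

By Lemma 4(b), there are at most $3\eta|B|$ such leases. Weights within $B$ differ by less than a factor of two, so their total weight is at most $6\eta\,w(B)$. Each request lies in at most $\lambda$ blocks, so the sum over blocks is at most $6\eta\lambda W=6\varepsilon W$. All other leases of $Q$ are approved throughout and have $Y_t(\theta)=1$. ∎

#### A.2.3 Rare Audits Suffice

Between audits, unapproved leases stay in the cache and may keep new ones out. Call request $u$ *blocked* if its lease is approved by the deployed expert and is not discarded, but does not fit in Step 3.

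**Lemma 6.** $\ \mathbb E\big[\mathbf 1_{\mathcal E}\sum_{u\text{ blocked}}w_u\big]\le\varepsilon W.$

*Proof.* Condition on sketch and discard coins for which $\mathcal E$ holds. Call a current block $B$ *overfull* at $u$ if, just before Step 2, its cached leases occupy more than the budget $b_B(\hat p)$ of the deployed expert.

By (F), every audited block is within budget after Step 2. The block containing $u$ is audited, and by (F) it stays within budget if an approved, undiscarded lease $u$ is added. The budgets sum to at most $C$. So $u$ can be blocked only if some block is overfull and unaudited at $u$. Such a block has $q_B(u)<1$.

Fix $B$, and consider the times in its tenure after the first. During these times its set of cached leases only shrinks, even if the deployed expert changes. An audit at an overfull time evicts at least one lease. By Lemma 4(c), or because the budget is zero, it also does one of the following:

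- it reduces the block's cached bytes to at most $1-\varepsilon/4$ times their previous value;
- it leaves fewer than $h$ cached leases in the block.

The cached bytes start below $2\sigma_BW$, and an overfull block has at least $\sigma_B$ cached bytes. So there are at most $1+(4/\varepsilon)\ln(2W)$ audits of the first kind. After an audit of the second kind, fewer than $h$ further audits can occur at overfull times. The total number of audits at overfull times is therefore at most
$$2+4\lambda/\varepsilon+h\ \le\ 40\lambda/\varepsilon.$$

Whether $B$ is overfull at $u$ is determined before the audit coins of time $u$ are tossed. Hence
$$\sum_{u:\ q_B(u)<1}q_B(u)\,\mathbb P(B\text{ is overfull at }u)\ \le\ 40\lambda/\varepsilon.$$

Let $A_B$ be the total weight of all requests during the tenure of $B$. When $q_B(u)<1$, (3) gives $w_u\le\kappa A_B\,q_B(u)$. So the expected weight of the requests blocked on account of $B$ is at most $40\kappa A_B\lambda/\varepsilon$.

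At most $\lambda^3$ blocks are current at once, so $\sum_BA_B\le\lambda^3W$. The total is at most $40\kappa\lambda^4W/\varepsilon=\varepsilon W$. ∎

#### A.2.4 Learning from the Probes

Let $\theta_r$ be the expert deployed in round $r$, and let $I_r$ be the set of the epoch's leases that close in that round. Let $J$ be the number of redraws in Step 5, and put
$$G=\sum_r\sum_{t\in I_r}w_tY_t(\theta_r).$$

**Lemma 7.** *Conditionally on the sketch, discard and audit coins, for every expert $\theta$,*
$$\mathbb E[G-\Lambda J]\ \ge\ \sum_r\sum_{t\in I_r}w_tY_t(\theta)-3.5\,\varepsilon W.$$

*Proof.* The conditioning fixes all the values $Y_t(\cdot)$. Let $\nu_r$ be the number of probes in $I_r$. It is a sum of independent indicators with mean $\mu_r=w(I_r)/\Lambda$. A lease has the same weight as the request that closes it, so $\mu_r\le2$ and $\sum_r\mu_r\le n$. Also $\mathbb E\nu_r^2\le\mu_r+\mu_r^2\le3\mu_r$.

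Given the probe coins, $\theta_r$ has law $\pi_r$. To see this by induction, let $z_r=\sum_{\theta'}\pi_r(\theta')e^{-\varepsilon L_r(\theta')}$. Then
$$\mathbb P(\theta_{r+1}=\theta')=\pi_r(\theta')e^{-\varepsilon L_r(\theta')}+(1-z_r)\pi_{r+1}(\theta')=\pi_{r+1}(\theta').$$
A redraw after round $r$ has probability at most $\varepsilon\nu_r$. Hence $\Lambda\,\mathbb EJ\le\varepsilon n\Lambda=\varepsilon W$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\ln z_r\le-\varepsilon\langle\pi_r,L_r\rangle+\tfrac12\varepsilon^2\nu_r^2.$$
Also $\prod_rz_r\ge K^{-1}\exp(-\varepsilon\sum_rL_r(\theta))$. Together these give
$$\sum_r\langle\pi_r,L_r\rangle\ \le\ \sum_rL_r(\theta)+\frac{\ln K}{\varepsilon}+\frac\varepsilon2\sum_r\nu_r^2. \tag{6}$$

The distribution $\pi_r$ depends only on the probe coins of $I_1,\dots,I_{r-1}$. These are independent of the probe coins of $I_r$, so
$$\Lambda\,\mathbb E\langle\pi_r,L_r\rangle=\mathbb E\sum_{t\in I_r}w_t\big(1-Y_t(\theta_r)\big).$$
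Likewise $\Lambda\,\mathbb EL_r(\theta)=\sum_{t\in I_r}w_t(1-Y_t(\theta))$.

Multiply (6) by $\Lambda$ and take expectations. Its last two terms contribute at most $\varepsilon W$ and $1.5\varepsilon W$. Adding the bound on $\Lambda\,\mathbb EJ$ proves the lemma. ∎

#### A.2.5 Completing the Proof

**Capacity.** Step 3 caches a lease only if it fits.

**Reward.** Assume $\mathcal E$. Consider a lease $t\in I_r$ with $Y_t(\theta_r)=1$ that is neither discarded nor blocked.

Suppose first that no redraw occurs at a time in $[t,\mathrm{nx}(t))$. Then $\theta_r$ is deployed throughout the lease. The lease is approved when it opens, is cached, and passes every audit. So it pays.

Otherwise, let $v$ be the time of the last redraw in that interval. This redraw returns $\theta_r$. All blocks are audited at $v$, so $\theta_r$ approves $t$ at $v$. We charge the lease to this redraw. By (F), each redraw is charged weight at most $\Lambda$.

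Thus, on $\mathcal E$,
$$\mathrm{Rew}(\mathrm{Finch})\ \ge\ G-\Lambda J-\sum_{t\text{ discarded}}w_t-\sum_{t\text{ blocked}}w_t .$$

The reward is nonnegative off $\mathcal E$, and the expected discarded weight is at most $\varepsilon W$. Lemmas 5, 6 and 7 now give, for every $\theta$,
$$\mathbb E[\mathrm{Rew}(\mathrm{Finch})]\ \ge\ \mathbb P(\mathcal E)\,\mathrm{Rew}(\theta)-\Lambda-(6+3.5+1+1)\,\varepsilon W.$$
We have $\mathrm{Rew}(\theta)\le W$, $\mathbb P(\mathcal E)\ge1-\varepsilon^2$ and $\Lambda=W/n\le\varepsilon^2W/\ln2$. Since $\varepsilon\le1/12$, the total loss is at most $12\varepsilon W$.

**Memory.** A snapshot has $O(m\lambda^3)=O(\lambda^5\varepsilon^{-3})$ records. By (3), the expected number of audits of one block, apart from those at ends of rounds, is at most $(1+\ln W)/\kappa\le\lambda/\kappa$. A lease lies in at most $\lambda$ blocks, so its expected number of audits is at most
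$$\lambda^2/\kappa+n=O(\lambda^6\varepsilon^{-2}).$$
The expected number of probes is at most $n=O(\lambda\varepsilon^{-2})$, and the probe coins are independent of the audit coins. Multiplying the three bounds gives $O(\lambda^{12}\varepsilon^{-7})$ records. ∎

### A.3 Proof of Theorem 3

Let $d=\log_2K$, $k=\lfloor T/(3Nd)\rfloor$, $M=NK$ and $C=N(M+K)$. All objects have sizes in $\{M+1,\dots,M+K\}$. Any $N$ of them fit in the cache and no $N+1$ do, so we may take $\Lambda=N$. Expert $j$ runs LRU and accepts every object of size at most $M+j$.

The trace has $d$ phases of $k$ rounds each. We maintain an interval of *surviving* experts, initially all of them. In a phase, let $v$ be the last expert in the lower half of the interval. Each round of the phase requests, in order:

1. a set $F$ of $N$ fresh objects of size $M+1$;
2. a set $F'$ of $N$ fresh objects of size $M+v+1$;
3. either $F$ or $F'$ again, chosen by a fair coin.

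Before the third part, the experts $j\le v$ hold $F$ and the experts $j>v$ hold $F'$. One half of the survivors therefore gets $N$ hits in the round, and the other half gets none. After the phase we keep a half that won at least as many rounds as the other. Finally, we pad the trace to length $T$ with fresh objects. The trace depends only on these fair coins.

An online policy holds at most $N$ objects of $F\cup F'$ before the coin is revealed, and only those objects can produce hits. Its expected number of hits is at most $Nkd/2$.

Let $X\sim\mathrm{Bin}(k,1/2)$. The last surviving expert has, in expectation,
$$Nd\,\big(k/2+\mathbb E|X-k/2|\big)$$
hits. Khintchine's inequality says that a sum of $k$ independent fair signs has expected absolute value at least $\sqrt{k/2}$. So $\mathbb E|X-k/2|\ge\sqrt{k/8}$. Since $k\ge T/(6Nd)$, the expected regret is at least
$$Nd\sqrt{k/8}\ \ge\ \sqrt{NTd/48},$$
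and some fixed trace attains this bound.

For $T=W=nN$, the condition $\varepsilon\le1/12$ gives $3d\le n\le d/\varepsilon^2$. The bound then applies and equals $W\sqrt{d/(48n)}\ge\varepsilon W/7$. ∎
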